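# Learning Block Trees: Competing with Polytrees in KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Block trees are probabilistic nets that can express every polytree distribution and allow equally fast exact inference. We give a polynomial-time algorithm which, from samples of an arbitrary distribution on $n$ variables, finds a block tree whose KL divergence is within a factor $O(\log n)$ of the best possible, up to an arbitrarily small additive error. The indegree bound may be any constant, and no faithfulness or positivity is assumed. In particular, the output competes in divergence with the best polytree of the same indegree. We then show that some multiplicative loss is unavoidable.

## 1 Introduction

Chow and Liu (1968) showed how to fit the best tree to any distribution. Dasgupta (1999) asked what can be guaranteed for richer structures. He proved that the negative log-likelihood of the Chow-Liu tree is within a logarithmic factor of that of the best polytree, and that the best polytree is hard to approximate within some constant. His paper ends by asking for a class larger than polytrees which is simple to describe, supports fast inference, and can be learned efficiently with a provable guarantee. We exhibit such a class, and the guarantee is of a stronger kind.

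The negative log-likelihood of a model $P$ on a distribution $D$ is $H(D)+\mathrm{KL}(D\|P)$. Only the second term depends on the model. The first is often proportional to $n$, and then even the empty graph is a constant-factor approximation. An alternative is to approximate the gain over the empty graph, as Karger and Srebro (2001) do for bounded treewidth; Harviainen, Sommer and Sorge (2026) give score-maximization guarantees for polytrees. Such a guarantee may still lose a constant fraction of the dependence in $D$ when a perfect model exists. We will approximate *the divergence itself*. This forces the learner to use several parents wherever they matter, and to be nearly perfect whenever some model in the class is.

Let $V$ be a set of $n\ge2$ variables, each taking at most $q$ values. A *$k$-block tree* is a family $\mathcal B$ of subsets of $V$, called *blocks*, each of size between $2$ and $k+1$, whose variable-block incidence graph is a tree. To obtain a directed net, root this tree at a variable and list each block starting from its member nearest the root. Every later member takes the earlier members as parents. The net has indegree and treewidth at most $k$. It is a tree-shaped factor graph, so exact inference takes time linear in $n$.

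Write $w(S)=\sum_{v\in S}H(v)-H(S)$ for the *weight* of a set $S$. With the best conditional probability tables, the divergence of the net from $D$ is

$$\Delta(\mathcal B)=w(V)-\sum_{f\in\mathcal B}w(f).$$

Our problem is therefore

*BT($k$): Choose a $k$-block tree $\mathcal B$ minimizing $\Delta(\mathcal B)$.*

Call the minimum $\Delta^*$. In a polytree of indegree at most $k$, the families $\{v\}\cup\Pi_v$ with nonempty parent set $\Pi_v$ can be completed to a $k$-block tree by adding pairs. Since $I(v;\Pi_v)\le w(\{v\}\cup\Pi_v)$, no such polytree has divergence below $\Delta^*$.

Our main result is a polynomial-time algorithm, for each fixed $k$, which returns a $k$-block tree with tables $P$ satisfying

$$\mathrm{KL}(D\|P)\le 2^{O(k^2)}\,\Delta^*\log n+\epsilon .$$

There is also a form of the bound that does not depend on $n$. If $\Delta^*\le\tau n$ with $\tau\le 1/2$, the divergence per variable is $O_{k,q}(\tau\log(1/\tau))+\epsilon/n$. Our second result is that the factor in front of $\Delta^*$ cannot be brought arbitrarily close to one. Two limitations should be stated at once: the output need not itself be a polytree, and we do not know whether the factor $\log n$ is needed.

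Earlier guarantees on divergence are of three kinds. For $k=1$ the Chow-Liu tree is optimal, and its sample complexity was studied by Bhattacharyya, Gayen, Price and Vinodchandran (2021); BT(2) can also be solved exactly, as a weighted matroid parity problem (Iwata and Kobayashi, 2017). Choo, Yang, Bhattacharyya and Canonne (2024) learn distributions that really are polytrees, given the skeleton. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn the more general thin junction trees from independence tests, but their bounds multiply any misfit by a polynomial in $n$. For $k\ge3$ we know of no earlier efficient algorithm that returns a net of bounded treewidth and competes with polytrees in divergence within a subpolynomial factor.

We borrow the idea of judging a small set against the bottlenecks of a spanning tree from work on Steiner trees (Zelikovsky, 1993; Berman and Ramaiyer, 1994). The main new step shows that, at each scale of precision, the misfit of the optimal structure can be confined to a few variables.

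## 2 An approximation algorithm

Two examples show what the algorithm must cope with.

**Example 1.** Take $n/3$ independent triples of random bits, each conditioned to have even parity. The Chow-Liu tree has negative log-likelihood $n$, only $3/2$ times the optimum. But its divergence is $n/3$, while for $k=2$ we have $\Delta^*=0$. ∎

**Example 2.** Let $s,s',x,x',z$ be independent random bits. We observe $z$ and
$$a=(s,x),\quad b=(s,x\oplus z),\quad c=(s',x'),\quad d=(s',x'\oplus z).$$
The blocks $\{a,b,z\}$ and $\{c,d,z\}$ fit perfectly. The heaviest set of four variables, however, is $\{a,b,c,d\}$, and choosing it forces divergence one. The warning sign is that an outside variable cuts this set in two: $I(a,b;c,d\mid z)=0$. ∎

**Notation.** Let $r=k+1\ge3$, and let $U>0$ bound the entropy of each variable. Logarithms are base two. Until Section 2.5 we assume that the entropies of sets of at most $r+1$ variables are known. The analysis uses only that $H$ is a *polymatroid*, that is, monotone and submodular with $H(\emptyset)=0$. We often use the consequence
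$$I(A;B)\le I(z;B)+I(A;B\mid z).\tag{1}$$

### 2.1 The algorithm

In a weighted graph, the *bottleneck* between two vertices is the largest value, over paths joining them, of the lightest edge on the path. Let $t(a,b)$ be the bottleneck in the complete graph with weights $I(a;b)$, and put $t(a,a)=\infty$. Then $t(a,c)\ge\min\{t(a,b),t(b,c)\}$.

**Definition.** *The margin $\mu(e)$ of a set $e$ with $3\le|e|\le r$ is the smallest of the following numbers:*

- *$I(a;e\setminus a)-t(a,b)$, for distinct $a,b\in e$;*
- *$I(e_1;e_2\mid z)$, for $z\in V$ and partitions of $e$ into $e_1,e_2$, each of size at least two.*

A set of large margin can be explained neither by pairwise dependence nor by a cut variable. We examine margins at *scales* $j=0,\ldots,J$, with parameters
$$\rho=2^{r+2},\qquad \eta_j=2U\rho^{-j},\qquad \beta_j=2^{r+1}\eta_j .$$
Thus $2\beta_{j+1}=\eta_j$. The last scale $J$ is the least integer $J\ge r$ with $rn\beta_{J-r}\le\epsilon$.

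Every pair $\{a,b\}$ carries a *plain edge* of weight $t(a,b)$. Kruskal's algorithm always takes heavier edges first, with a fixed order for ties.

**Step 1 (lists).** For each scale $j$ and each size $m\in\{3,\ldots,r\}$, start a fresh graph containing only the plain edges. Scan the $m$-sets $e$ with $\mu(e)\ge2\beta_j$ in any order. Accept $e$ if every pair $\{a,b\}\subset e$ has bottleneck at most $t(a,b)+\beta_j/2$ in the current graph. On acceptance, add to each such pair a new edge, called a *link*, of weight $t(a,b)+\beta_j$. An accepted set is an *entry* of scale $j$.

**Step 2 (tree).** Run Kruskal's algorithm on the plain edges together with the links from all the lists, obtaining a spanning tree $M$. For nonempty $S\subset V$, let $L(S)$ be the set of edges of $M$ whose insertion joined two components that both meet $S$. Then $|L(S)|=|S|-1$.

**Step 3 (groups).** Put each edge $\ell=\{a,b\}$ of $M$ in a *group* by itself, with *value* $t(\ell)=t(a,b)$.

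Say that two pairs are *$\beta$-parallel* if they can be written $\{a,b\}$ and $\{a',b'\}$ with $t(a,a')>t(a,b)+\beta$ and $t(b,b')>t(a,b)+\beta$. Such pairs have the same $t$, and this is an equivalence relation. For an entry $e$ of scale $j$, let $\Lambda(e)$ be the set of links in $M$, of scale at most $j$, that are $\beta_j$-parallel to a pair in $e$.

Go through the entries in order of increasing scale. Whenever $\Lambda(e)$ is a nonempty union of current groups, merge these groups. Give the new group the sum of their values, and keep the sets recorded for them. Then find the heaviest set $S$ with $|S|\le r$ and $L(S)=\Lambda(e)$, if there is one. If $w(S)$ exceeds the value, make $w(S)$ the value and make $S$ the group's only recorded set.

**Step 4 (output).** Take the recorded sets as blocks. Contract them, and add as further blocks the edges of a maximum spanning tree for the weights $I(a;b)$.

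The running time is $2^{O(r)}n^{r+O(1)}J^{O(1)}$.

**Lemma 1.** *The output is a $k$-block tree, and its total weight is at least the total value of the final groups.*

*Proof.* The recorded sets $S$ have disjoint edge sets $L(S)$. Replace each $\ell\in L(S)$ by a pair inside $S$ that joins the same two components. The result is a spanning tree in which each recorded set is spanned by its own $|S|-1$ edges. Hence the recorded sets and the leftover edges of $M$ form a block tree.

Now contract the recorded sets. For each $\lambda$, the leftover edges with $t\ge\lambda$ form a forest, and they are spanned by pairs with $I\ge\lambda$. So the tree of Step 4 has at least as many edges of weight $\ge\lambda$ as this forest has edges. Its weight is therefore at least the sum of $t(\ell)$ over the leftover edges. ∎

### 2.2 Locating the misfit

Let $\mathcal B$ be a block tree on some subset of $V$, with divergence $\Delta$ computed on that subset. A variable *meets* a block $f$ *at* $x$ if $x$ is the member of $f$ nearest to it in the incidence tree.

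**Definition.** *A test consists of an incidence edge $(f,x)$, a nonempty set $A$ of variables that meet $f$ elsewhere than at $x$, and a set $B$ of at most $2r$ variables that meet $f$ at $x$. Its value is $I(A;B\mid x)$. Its support is the smallest subtree of the incidence tree containing $f$ and $A$.*

**Lemma 2.** *(a) Every test has value at most $\Delta$.*

*(b) If $v,v'$ meet a block at distinct members $x,x'$, then $I(v;v')\le I(x;x')+\Delta$.*

*(c) If some tests have distinct edges, none of which lies in any of their supports, then their values sum to at most $(1+4^r)\Delta$.*

*Proof.* Insert the edges of the incidence tree one at a time, in any order. Just before $(f,x)$ is inserted, let $C$ and $C'$ be the sets of variables in the components of $f$ and $x$. Let $f^\circ\subset C$ be the members already attached to $f$. The terms $I(C;C')$ sum to the weight of the whole variable set, and for each $f$ the terms $I(f^\circ;x)$ sum to $w(f)$. So the *increments* $I(C;C')-I(f^\circ;x)$ sum to $\Delta$. Each increment is at least $I(C;C'\mid x)\ge0$, because $I(C;x)\ge I(f^\circ;x)$.

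For (a), insert the edge of the test last. For (b), calling the block $f$, insert all edges not at $f$, then $(f,x')$, then $(f,x)$.

For (c), root the tree, and always begin by inserting the edges that are not edges of tests. Every support is then connected. So the increment at a test's edge is at least its value, provided that $B$ is already connected to $x$.

Consider first the tests in which $x$ is a child of $f$. Inserting the remaining edges deepest first meets the proviso for all of these, so their values sum to at most $\Delta$.

For the other tests, $B$ lies outside the subtree of $f$. Shuffle the children of every node independently, and insert the remaining edges in the resulting preorder of their lower endpoints. The proviso holds if all of $B$ precedes $f$. At an ancestor of $f$ where $i$ other branches contain elements of $B$, the branch of $f$ follows all of them with probability $1/(i+1)\ge2^{-i}$. So the proviso holds with probability at least $2^{-|B|}\ge4^{-r}$. Taking expectations, these values sum to at most $4^r\Delta$. ∎

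Call $Z$ an *$\eta$-hub set* if the support of every test of value greater than $\eta$ contains a variable of $Z$.

**Lemma 3.** *There is an $\eta$-hub set of size at most $r(1+4^r)\Delta/\eta$.*

*Proof.* We use the standard greedy method for hitting subtrees. Root the tree. Among the supports of tests of value greater than $\eta$, pick one whose top node is deepest. Mark that node, discard all supports containing it, and repeat. The picked supports are disjoint, so by Lemma 2(c) there are at most $(1+4^r)\Delta/\eta$ of them. Let $Z$ contain the marked variables and all members of marked blocks. A support that contains a block also contains one of its members, so $Z$ is a hub set. ∎

### 2.3 Sets of large margin

We next show that a set of large margin is essentially part of a single block, unless two of its members are close to hubs. For $a\in e$, define the *$\beta$-cell*
$$K(a)=\Big\{v:\ t(a,v)>\max_{b\in e\setminus a}t(a,b)+\beta\Big\}.$$
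The cells of distinct members of $e$ are disjoint. We say that $e$ *$\beta$-fits* in a set $f$ if every cell $K(a)$ contains some $a'\in f$. Each pair $\{a,b\}\subset e$ is then $\beta$-parallel to its image $\{a',b'\}$.

The *leak* of a block $f$ is the largest value of $I(z;f\setminus x\mid x)$, over $x\in f$ and variables $z$ that meet $f$ at $x$.

**Lemma 4.** *Let $Z$ be an $\eta$-hub set for a block tree whose variables include $e$. Suppose that $\mu(e)>\beta+\eta$ and that at most one $\beta$-cell of $e$ contains a hub. Then $e$ $\beta$-fits in some block $f$, by a map $a\mapsto a'$. Moreover, the block tree on $e\cup f$ formed by $f$ and the pairs $\{a,a'\}$ with $a\ne a'$ has divergence at most $(r-1)\eta$ plus the leak of $f$.*

*Proof.* Choose $a_0\in e$ so that no cell other than $K(a_0)$ contains a hub, and root the incidence tree at $a_0$. Let $f$ be a lowest node whose subtree contains at least two members of $e\setminus a_0$. Call the set of these members $e_1$.

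Walk up from $a\in e_1$ to $f$. We claim that every variable on the walk lies in $K(a)$. Suppose this holds for the variables before some $x\neq a$, and let $f'$ be the block just before $x$. The only member of $e$ below $f'$ is $a$. So $I(a;e\setminus a\mid x)$ is the value of a test at $(f',x)$ whose support has no hub, and it is at most $\eta$. By (1),
$$I(a;x)\ge I(a;e\setminus a)-\eta>\max_{b\in e\setminus a} t(a,b)+\beta ,$$
and so $x\in K(a)$, proving the claim.

Since cells are disjoint, the node $f$ cannot be a variable. It is therefore a block; let $x$ now be its parent. For $a\in e_1$, let $a'$ be the last variable on the walk from $a$. The test $I(e_1;e\setminus e_1\mid x)$ at $(f,x)$ again has no hub in its support, so its value is at most $\eta<\mu(e)$. By the definition of margin, $e\setminus e_1$ cannot have two members, and so it equals $\{a_0\}$. Now (1) gives $x\in K(a_0)$ as before, and we set $a_0'=x$.

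Finally, start from $f$ and attach the members $a\ne a'$ one at a time, taking $a_0$ first if $a_0\neq x$. Attaching $a$ raises the divergence by $I(a;B\mid a')$, where $B$ is the set of variables already present. For $a_0$ this is at most the leak. For any other $a$ it is the value of a test with no hub in its support. ∎

### 2.4 The analysis of one scale

Fix an optimal block tree $\mathcal O$. For each scale $j$ put $N_j=(1+4^r)\Delta^*/\eta_j$, and let $Z_j$ be an $\eta_j$-hub set for $\mathcal O$ of size at most $rN_j$.

**Notation.** In this section $j$ is fixed, and we write $\eta,\beta,Z$ for $\eta_j,\beta_j,Z_j$. The word *few* means at most $\mathrm{poly}(r)N_j$. Note that $\sum_{i\le j}N_i\le2N_j$.

Call a block tree on $V$ *$\delta$-reliable* if the following holds for all $a\ne b$. Using only steps $\{v,v'\}$ that lie inside a block and satisfy $I(v;v')\ge t(a,b)-\delta$, either $a$ can reach $b$, or each of $a,b$ can reach $Z$.

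**Lemma 5.** *(a) $\mathcal O$ is $2\eta$-reliable.*

*(b) Given a $\delta$-reliable block tree, run Kruskal's algorithm on a multigraph with three kinds of edges:*

- *inner edges, each lying inside a block, with one of weight at least $I(v;v')+\delta+\eta$ on every pair $\{v,v'\}$ inside a block;*
- *ordinary edges $\{a,b\}$, of weight less than $t(a,b)+\eta$;*
- *at most $s$ arbitrary edges.*

*Then all but $|Z|+s$ of the blocks are spanned by their own inner edges in the resulting tree.*

*Proof.* (a) Let $a=v_0,v_1,\ldots,v_l=b$ be the variables on the path from $a$ to $b$ in $\mathcal O$. If none of $v_0,\ldots,v_i$ is a hub, then $I(a;b\mid v_{i+1})\le\eta$ and $I(a;v_{i+1}\mid v_i)\le\eta$. Two uses of (1) give $I(v_i;v_{i+1})\ge I(a;b)-2\eta$. Walking from each end proves the claim with $I(a;b)$ in place of $t(a,b)$.

Now apply this to each pair on a path that realizes $t(a,b)$. Either the two ends of every pair can reach each other, or the first pair that fails leads $a$ to a hub and the last leads $b$ to a hub.

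(b) When an ordinary edge is examined, heavier inner edges have already joined its ends to each other or to hubs. So if it is accepted, it merges two components that both contain hubs. This happens at most $|Z|$ times. The tree thus has at least $n-1-|Z|-s$ inner edges. A block $f$ holds at most $|f|-1$ of them, and $\sum_f(|f|-1)=n-1$. ∎

Call $f\in\mathcal O$ *sound* if its leak is at most $\eta$ and any two members $a,b$ are joined by a path inside $f$ whose steps all have mutual information at least $t(a,b)-3\eta$. *Few blocks are unsound.* For the first condition, apply Lemma 2(c) to one test per block. For the second, apply Lemma 5(b) to $\mathcal O$, with inner weights $I(v;v')+3\eta$ and with the plain edges as the ordinary ones. Every edge on the resulting tree path from $a$ to $b$ weighs at least $t(a,b)$, so each spanned block satisfies the condition.

An entry of scale $i$ is *bad* if at least two of its $\beta_i$-cells contain points of $Z_i$, and *good* otherwise. By Lemma 4, a good entry $\beta_i$-fits in a block of $\mathcal O$, which we call its *home*.

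We will often *move* a link of scale $i$ to a $\beta_i$-parallel pair, keeping its weight and its place in the tie-breaking order. The old and new endpoints are joined by strictly heavier plain edges. So a move changes neither the decisions of Kruskal's algorithm nor its components at any time. In particular, it changes no bottleneck and no set $L(S)$.

**Lemma 6.** *Each list of scale $j$ has at most $2|Z|$ bad entries.*

*Proof.* Each bad entry has a link that can be moved to a pair of hubs $\{y,y'\}$. When the entry was accepted, the bottleneck between $y$ and $y'$ was at most $t(y,y')+\beta/2$, since otherwise the parallel pair in the entry would have failed the acceptance condition.

Start with the plain edges on $Z$, and add one such moved link for each bad entry, in order of acceptance. Bottlenecks in this graph are no larger than in the graph of Step 1. So each addition raises the weight of the maximum spanning tree by at least $\beta/2$. The total rise is at most $\beta|Z|$. ∎

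The optimal blocks need not have large margin, so we break them into parts that do. A *split* replaces a set $p$ by two sets $p_1,p_2$ of size at least two, whose union is $p$ and which share exactly one member. It turns a block tree into another, and raises the divergence by its *cost* $w(p)-w(p_1)-w(p_2)$.

For each $f\in\mathcal O$, fix the following process, which does not depend on $j$. Start with the single part $f$. Repeatedly choose, among the parts of size at least three, one of least margin, and apply its cheapest split. After $|f|-2$ splits only pairs remain.

Let $\mathcal O_j$ be obtained by running this process in each sound block for as long as the least margin is below $\eta$, and leaving unsound blocks whole. We call the blocks of $\mathcal O_j$ *parts*.

**Lemma 7.** *(a) The splits made in a sound block cost at most $(2^r-4)\eta$ in total.*

*(b) $\mathcal O_j$ is $(2^r-2)\eta$-reliable.*

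*(c) Every good entry of scale $i\le j$ $\beta_i$-fits in a part of its home.*

*Proof.* (a) Let $\sigma$ be the cost so far in $f$. It equals the divergence of the current parts, viewed as a block tree on $f$. We show that a part $p$ with $\mu(p)<\eta$ has a split of cost at most $\sigma+4\eta$. After at most $r-2$ splits the total is then at most $4\eta(2^{r-2}-1)$.

Suppose first that $I(a;p\setminus a)<t(a,b)+\eta$ with $a,b\in p$. The path from $a$ to $b$ given by soundness has a step whose ends meet $p$ at $a$ and at some $u\ne a$. By Lemma 2(b), $I(a;u)\ge t(a,b)-3\eta-\sigma$. Splitting $p$ into $\{a,u\}$ and $p\setminus a$ costs $I(a;p\setminus a)-I(a;u)\le\sigma+4\eta$.

Otherwise $I(e_1;e_2\mid z)<\eta$ for some partition of $p$ as in the definition of margin. If $z\notin f$, attach it by a pair to the member at which it meets $f$. The resulting block tree on $f\cup\{z\}$ has divergence at most $\sigma+\eta$. Let $z$ meet $p$ at $u$ in this tree, say with $u\in e_1$. Lemma 2(a) gives $I(z;e_2\mid u)\le\sigma+\eta$, and two uses of (1) give
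$$I(e_1;e_2)\le I(z;e_2)+\eta\le I(u;e_2)+\sigma+2\eta.$$
Splitting $p$ into $e_1$ and $e_2\cup\{u\}$ costs $I(e_1;e_2)-I(u;e_2)\le\sigma+2\eta$.

(b) In Lemma 5(a), replace each step inside a block by the path through its parts. By (a) and Lemma 2(b), each new step is weaker by at most $(2^r-4)\eta$.

(c) There is nothing to prove if the home $f$ of the entry $e$ is unsound. Otherwise take the block tree on $e\cup f$ from Lemma 4, and split $f$ into its parts. The divergence is at most $(r-1)\eta_i+\eta+(2^r-4)\eta<\beta_i$. By Lemma 2(a), the empty set is an $\eta'$-hub set of this small tree for some $\eta'<\beta_i$. Since $\mu(e)\ge2\beta_i$, Lemma 4 applies again, and $e$ $\beta_i$-fits in one of its blocks. That block has at least three members, so it is a part of $f$. ∎

Now move the links of every good entry of scale at most $j$ into a part, using Lemma 7(c). Call a part $p$ *captured* if both of the following hold:

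- $M$ contains a spanning tree of $p$ made of links moved into $p$; this tree is then $L(p)$.
- At some time in Step 3, $L(p)$ is a group of value at least $w(p)$.

**Lemma 8.** *All but few of the parts $p$ with $|p|\ge3$ and $\mu(p)\ge2\beta$ are captured.*

*Proof.* Give every pair $\{v,v'\}$ inside a part a *virtual edge* of weight $t(v,v')+\beta/2$. Since $\beta/2=2^r\eta$, these are heavy enough to serve as inner edges when Lemma 5(b) is applied to $\mathcal O_j$. We apply it three times to discard few parts, and then show that the rest are captured. The plain edges are ordinary each time. Links of bad entries of scale at most $j$ are called *bad links*; by Lemma 6 there are few of them.

(1) *For all but few $p$, some entry of scale $j$ and size $|p|$ $\beta$-fits in $p$.* Fix a size $m$. Take the final graph of that list, with its good links moved and counted as inner, and add the virtual edges. Let $p$ be a part of size $m$ and margin at least $2\beta$ that is spanned by its own inner edges.

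If an entry of this list was moved into $p$, we are done. If not, the inner edges in $p$ are all virtual. The tree path between any $a,b\in p$ then contains an edge of weight at most $t(a,b)+\beta/2$, and this bounds their bottleneck. So $p$ itself was accepted when it was scanned.

(2) Call a part *crossed* if one of its pairs is $\beta$-parallel to a bad link or to a pair in another part. *Few parts are crossed.* Use only the plain and virtual edges, and call a part *free* if it is spanned by its own virtual edges. All but few parts are free.

Suppose that distinct free parts contain $\beta$-parallel pairs $\{a,b\}$ and $\{a',b'\}$. The tree path from $a$ to $b$ lies in the first part and contains an edge of weight at most $t(a,b)+\beta/2$. This edge is not on the path from $a'$ to $b'$, which lies in the second part. Nor is it on the paths from $a$ to $a'$ and from $b'$ to $b$, whose edges all weigh more than $t(a,b)+\beta$. This is impossible in a tree. Hence each bad link, and each pair in a part that is not free, crosses at most one free part.

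(3) Now use the whole graph of Step 2 together with the virtual edges. The moved links are inner. The links of scale greater than $j$ are ordinary, because $\beta_{j+1}<\eta$. So *all but few parts are spanned by their own inner edges.*

Let $p$ satisfy (1) and (3) and be uncrossed, and let $e$ be the entry given by (1). Since $p$ is uncrossed, $e$ is good and was moved into $p$. So every pair in $p$ carries a link heavier than its virtual edge, and the edges that span $p$ in (3) are links. Deleting the virtual edges cannot make Kruskal's algorithm reject an edge it accepted. These links are therefore in $M$, and they form $L(p)$.

Let $e'$ be any entry of scale at most $j$ such that $\Lambda(e')$ intersects $L(p)$. Then a pair of $e'$ is $\beta$-parallel to a pair of $p$. Since $p$ is uncrossed, $e'$ is good and was moved into $p$. Every link of $\Lambda(e')$ is thus $\beta$-parallel to a pair of $p$, so it too is good and was moved into $p$. As these links are in $M$, we get $\Lambda(e')\subset L(p)$.

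It follows that $L(p)$ remains a union of groups throughout scales $0,\ldots,j$. Since $e$ fits in $p$ bijectively, $\Lambda(e)=L(p)$. When $e$ is processed, $L(p)$ therefore becomes a group, and $p$ is one of the sets examined for it. ∎

### 2.5 The performance guarantee

**Theorem 9.** *There is a constant $c_r=2^{O(r^2)}$ such that the output $\mathcal A$ satisfies*
$$\Delta(\mathcal A)\le c_r\,\Delta^*\log n+\epsilon .$$
*For every $0<\tau\le U$, it also satisfies* $\Delta(\mathcal A)\le c_r\big(\Delta^*\log(2U/\tau)+n\tau\big)+\epsilon$.

*Proof.* Call $f\in\mathcal O$ *troubled* at scale $j$ if it is unsound, or if one of its parts of size at least three and margin at least $2\beta_j$ is not captured. We have shown that at most $\mathrm{poly}(r)N_j$ blocks are troubled at scale $j$.

Call $f$ *stable* at scale $j$ if no set split in its full process has margin in $[\eta_j,2\beta_j)$. These intervals are disjoint, so $f$ is unstable at no more than $r-2$ scales. If $f$ is stable and untroubled, all its parts of size at least three are captured.

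Let $j(f)$ be the last scale at which $f$ is stable and untroubled. Scale $0$ always qualifies: since $\eta_0=2U$, every block is then sound and is split into pairs.

Split each $f$ as in $\mathcal O_{j(f)}$. Let $\mathcal P$ be the resulting parts of size at least three, and $\mathcal Q$ the resulting pairs. Together they form a block tree, and by Lemma 7(a),
$$\sum_{p\in\mathcal P\cup\mathcal Q}w(p)\ \ge\ \sum_{f\in\mathcal O}\big(w(f)-\beta_{j(f)}\big).\tag{2}$$

Move the links of each good entry into its home $f$, using the move made for $\mathcal O_{j(f)}$ if the entry's scale is at most $j(f)$. Then each $L(p)$ with $p\in\mathcal P$ is a spanning tree of $p$, so these edge sets are disjoint. Let $R$ be the rest of $M$. Each $L(p)$ was at some time a group of value at least $w(p)$, and merging never loses value. So Lemma 1 gives
$$\sum_{e\in\mathcal A}w(e)\ \ge\ \sum_{p\in\mathcal P}w(p)+\sum_{\ell\in R}t(\ell).\tag{3}$$

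Replacing $R$ by the plain edges on $\mathcal Q$ yields another spanning tree. Since $M$ has maximum weight, the edge weights in $R$ sum to at least $\sum_{p\in\mathcal Q}w(p)$.

The weight of $\ell$ exceeds $t(\ell)$ only if $\ell$ is a link, and then by $\beta_i$, where $i$ is its scale. A link of $M$ with home $f$ and scale at most $j(f)$ lies in some $L(p)$, so it is not in $R$. At most $r-1$ other links of $M$ have home $f$, because they lie inside $f$. Let $b_j$ be the number of links in $M$ from bad entries of scale $j$. Combining these facts with (2) and (3),
$$\Delta(\mathcal A)-\Delta^*\ \le\ r\sum_{f\in\mathcal O}\beta_{j(f)}+\sum_jb_j\beta_j .\tag{4}$$

The blocks with $j(f)>J-r$ contribute at most $rn\beta_{J-r}\le\epsilon$. A block with $j(f)=j\le J-r$ is stable, and hence troubled, at one of the scales $j+1,\ldots,j+r-1$. There are at most $\mathrm{poly}(r)\rho^{r}N_j$ such blocks. Also $b_j\le\mathrm{poly}(r)N_j$ by Lemma 6. So the right side of (4) is at most $\epsilon+r\sum_jn_j\beta_j$, where the $n_j$ are *integers* satisfying
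$$0\le n_j\le\min\{2n,\ c\Delta^*/\beta_j\},\qquad c=2^{O(r^2)}.$$

Scales with $\beta_j>c\Delta^*$ have $n_j=0$. Scales with $\beta_j\le c\Delta^*/n$ contribute a geometric series of sum $O(c\Delta^*)$. There are $O(\log n)$ scales in between, and each contributes at most $c\Delta^*$. This proves the first bound.

For the second, the scales with $\beta_j\le\tau$ contribute $O(n\tau)$, and there are $O(\log(2U/\tau))$ others. ∎

It remains to replace exact entropies by estimates.

**Theorem 10.** *Fix $k$. Given samples from any distribution $D$, one can find in time polynomial in $n$, $q$ and $1/\epsilon$ a $k$-block tree with tables $P$ such that, with probability at least $9/10$,*
$$\mathrm{KL}(D\|P)\le 2^{O(k^2)}\Delta^*\log n+\epsilon .$$
*The second bound of Theorem 9 also holds for $\mathrm{KL}(D\|P)$, with $U=1+\log q$.*

*Proof.* Polynomially many samples give, with high probability, estimates $\hat H(S)$ within $\delta$ of $H(S)$ for all $|S|\le r+1$. For larger sets, which the algorithm never consults, define $\hat H=H$. Put
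$$H'(S)=\hat H(S)+2\delta|S|(2n-|S|).$$
As a function of $|S|$, the added term has first differences at least $2\delta$ and second differences $-4\delta$. So $H'$ is a polymatroid, and Theorem 9 applies when the algorithm is run on it.

We have $|H'-H|\le3\delta n^2$, so the divergence of any block tree changes by $O(\delta n^3)$. An inverse polynomial $\delta$ makes the resulting error a small fraction of $\epsilon$, and keeps $H'(v)\le1+\log q$.

Finally, estimate the tables by the add-one rule from $m$ fresh samples. By the standard bound for this estimator, the expected additional divergence is $O(nq^r/m)$. Markov's inequality and a rescaling of $\epsilon$ finish the proof. ∎

## 3 A hardness result

The multiplicative factor in Theorem 10 cannot be dropped, even for Boolean variables and even when the best block tree is no better than a polytree.

**Theorem 11.** *Let $k\ge4d$. Suppose a polynomial-time learner for Boolean variables returns, with probability at least $9/10$, a $k$-block tree of divergence at most $\alpha\Delta^*+\epsilon$. Then vertex cover in graphs of maximum degree $d$ has a randomized polynomial-time $(\alpha+\epsilon)$-approximation. In particular, there is a constant $\alpha>1$ for which no such learner exists for any $k\ge12$, unless $\mathrm{RP}=\mathrm{NP}$.*

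*Proof.* Let $G$ have maximum degree $d$ and at least one edge. Create two variables for each edge. For each vertex $v$, let $e_v$ consist of the variables of its incident edges, padded with private variables to size $r=k+1$. Each $e_v$ has more than $r/2$ private variables. Let $D$ be uniform over the assignments that give every $e_v$ even parity. This distribution is easy to sample.

The parity constraints are linearly independent, and a sum of two or more of them involves more than $r$ variables. So $w(V)$ is the number of vertices of $G$. A set of at most $r$ variables has weight one if it is some $e_v$, and weight zero otherwise. The divergence of a block tree is therefore the number of vertices $v$ for which $e_v$ is not a block.

Two blocks cannot share two variables, so these vertices form a vertex cover. Conversely, the sets $e_v$ outside any vertex cover are disjoint, and can all be used as blocks, or indeed as the families of a polytree. Thus $\Delta^*$ is the size of a minimum vertex cover, and the learner yields a cover of size at most $\alpha\Delta^*+\epsilon\le(\alpha+\epsilon)\Delta^*$.

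For the last claim, vertex cover in graphs of maximum degree three is NP-hard to approximate within some constant (Alimonti and Kann, 2000). ∎

## 4 Directions for further work

The gap between Theorems 10 and 11 is the factor $\log n$. It arises only because each scale is allowed to charge the whole of $\Delta^*$. Can the charges at different scales be made disjoint, giving a constant factor for each $k$? We have also made no attempt to optimize the dependence on $k$.

Can the same guarantee be achieved with a polytree as the output? This adds the requirement that each variable be the child in at most one family, and our method does not handle the resulting choice of directions.

Finally, blocks overlap in single variables, and we relied on this when measuring closeness by bottlenecks. It would be interesting to know which junction trees with larger separators admit a guarantee on divergence of the same kind.
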